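\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\X}{\mathcal X}
\newcommand{\R}{\mathcal R}
\newcommand{\E}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\klazy}{\textsc{$k$-lazyGD}}
\newcommand{\probe}{\textsc{ProbeGD}}
\DeclareMathOperator{\dist}{dist}

\title{Maximally Lazy Gradient Descent for Smoothed Online Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mhaisen and Iosifidis asked how long gradient descent can accumulate gradients and still attain the optimal dynamic regret $\mathcal O(\sqrt{TP})$ against comparators of path length $P$. When the history is pruned every $k$ rounds, their answer is $k=\Theta(\sqrt{T/P})$. We study arbitrary pruning rules, where $k$ is the average time between prunings. For oblivious linear losses on the Euclidean ball, or on any smooth domain of dimension at least two, we prove that the minimax regret is $\Theta(\sqrt{TP}+\min\{T,k^2P^2/T\})$. The threshold is therefore $k=\Theta((T/P)^{3/4})$. On $\ell_p$ balls with $1<p<2$ its exponent is $1-1/(2p)$. The same exponents hold for smooth convex losses, up to an arbitrarily small loss. The optimal rule is randomized and depends on the data. Without either feature, or for nonsmooth losses, $\sqrt{T/P}$ cannot be improved on any domain.
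\end{abstract}

\section{INTRODUCTION}

In \emph{Smoothed Online Convex Optimization}, a learner repeatedly picks a point $x_t$ from a compact convex set $\X\subset\mathbb R^d$ and then sees a convex loss $f_t$. It pays both for the loss and for moving. Against comparators $u_1,\dots,u_T\in\X$, its dynamic regret with switching cost is
\[
\R_T\doteq\sum_{t=1}^T\big(f_t(x_t)-f_t(u_t)\big)+\sum_{t=1}^{T-1}\|x_{t+1}-x_t\|.
\]
We consider comparators whose path length $P_T\doteq\sum_{t<T}\|u_{t+1}-u_t\|$ is at most a given $P\in[1,T]$, and write $n\doteq T/P$. The best possible regret is of order $\sqrt{TP}$ \citep{zhang18}.

\paragraph{Periodic pruning.}
Let $g_t\in\partial f_t(x_t)$, let $g_{s:t}\doteq g_s+\dots+g_t$, and let $\Pi$ be the Euclidean projection onto $\X$. Split the horizon into \emph{phases}. In a phase $(a,b]$, play
\begin{equation}\label{eq:update}
x_{t+1}=\Pi\big(x_{a+1}-g_{a+1:t}/\sigma\big),\qquad a<t\le b,
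\end{equation}
where $\sigma>0$ is a regularization parameter. Ending a phase is called \emph{pruning}. Phases of length one give greedy gradient descent, which tracks well. A single phase gives lazy gradient descent, which often moves far less but cannot track. The \klazy{} algorithm of \citet{mi26a} uses phases of length $k$. They bound its regret by $\mathcal O(\sqrt{TP}+kP)$ and give a lower bound, which identifies $\Theta(\sqrt n)$ as the largest admissible \emph{laziness slack}.

\paragraph{General pruning rules.}
Their lower bound uses a loss sequence synchronized with the period. It leaves open whether a learner that chooses when to prune can be lazier. A \emph{pruning rule} decides after each round whether to end the phase, using the gradients seen so far and private coins. It has \emph{budget} $M\in[1,T]$ if its expected number of phases is at most $M$ on every loss sequence under consideration. We call $k\doteq T/M$ its \emph{average slack}.

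\paragraph{Contributions.}
Call $\X$ \emph{smooth} if, for some $r>0$, every boundary point lies in a ball of radius $r$ contained in $\X$. This includes every convex body with a $C^2$ boundary. Let $d\ge2$, and let $\X$ be either a smooth domain, in which case we put $p=2$, or the unit $\ell_p$ ball with $1<p<2$. Our main result (Thms.~\ref{thm:lower} and~\ref{thm:upper}) is that, for linear losses,
\begin{equation}\label{eq:main}
\inf_{\sigma,\ \text{rules of budget }M}\ \ \sup_{\text{losses},\ P_T\le P}\E\R_T
=\Theta\big(\sqrt{TP}+T\theta^{\,p}\big),\qquad \theta\doteq\min\{1,P/M\}.
\end{equation}
Periodic pruning has $T\theta$ in place of $T\theta^p$. On the Euclidean ball, optimal regret thus requires $\Theta(T^{1/4}P^{3/4})$ phases, compared with $\Theta(\sqrt{TP})$ for \klazy. The constants there do not depend on $d$.

We then extend the exponents to smooth convex losses and identify the cases where no improvement is possible. The largest average slack compatible with regret $\mathcal O(\sqrt{TP})$ has the following order.
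\begin{center}
\begin{tabular}{llll}
\hline
Losses & Rules & Domain & Largest slack\\
\hline
convex & all & any & $n^{1/2}$\\
linear & deterministic, or independent of the losses & any & $n^{1/2}$\\
linear & all & smooth, $d\ge2$ & $n^{3/4}$\\
linear & all & $\ell_p$, $1<p<2$, $d\ge2$ & $n^{1-1/(2p)}$\\
smooth & all & smooth & between $n^{3/4-\varepsilon}$ and $n^{3/4}$\\
\hline
\end{tabular}
\end{center}
Finally, we show that the longer phases can reduce the switching cost by a polynomial factor (Prop.~\ref{prop:move}).

\section{PRUNING AS A SOURCE OF NEGATIVE REGRET}

\textbf{Assumptions.} The domain has diameter $D>0$ and contains $x_1=0$. Subgradients at points of $\X$ have norm at most $1$. Losses and comparators are fixed before the rule tosses its coins. Hidden constants depend only on $\X$ unless stated otherwise. Since $\Pi$ is non-expansive, every rule has switching cost at most $T/\sigma$.

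Let $h(v)\doteq\max_{z\in\X}\ip zv$ be the support function of $\X$. For $u\in\X$, define
\[
\varphi_u(v)\doteq h(v)-\ip uv\ge0,\qquad \omega(v,v')\doteq h(v)+h(v')-h(v+v')\ge0.
\]
The first lemma is the standard potential argument for dual averaging \citep{nesterov09}. We keep a negative term that is usually dropped.

\begin{lemma}\label{lem:phase}
For a phase $I=(a,b]$, put $w=-g_{a+1:b}$, $x=x_{a+1}$, $x'=x_{b+1}$ and $\xi_I\doteq w-\sigma(x'-x)$. For all $u\in\X$,
\begin{align}
\sum_{t\in I}\ip{g_t}{x_t}&\ge-h(w),\label{eq:low}\\
\sum_{t\in I}\ip{g_t}{x_t-u}&\le\frac{b-a}{2\sigma}+\frac\sigma2\big(\|u-x\|^2-\|u-x'\|^2\big)-\varphi_u(\xi_I).\label{eq:up}
\end{align}
\end{lemma}
\begin{proof}
The function $\Phi(y)=\max_{z\in\X}\{\ip zy-\|z\|^2/2\}$ is convex, and its gradient $\Pi$ is $1$-Lipschitz. With $y_t=x-g_{a+1:t-1}/\sigma$ we have $x_t=\Pi(y_t)$, so
\[
0\le\ip{g_t}{x_t}+\sigma\big(\Phi(y_{t+1})-\Phi(y_t)\big)\le 1/(2\sigma).
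\]
Summing over the phase gives
\[
0\le\sum_{t\in I}\ip{g_t}{x_t}+\ip{x'}w-\frac\sigma2\|x'-x\|^2\le\frac{b-a}{2\sigma}.
\]
The left inequality implies \eqref{eq:low}. The vector $\xi_I=\sigma(y_{b+1}-x')$ is normal to $\X$ at $x'$, so $\ip{u-x'}{\xi_I}=-\varphi_u(\xi_I)$. Substituting $w=\xi_I+\sigma(x'-x)$ in the right inequality gives \eqref{eq:up}.
\end{proof}

The vector $\xi_I$ is the part of the state that pruning discards. If two discarded vectors point in different directions and $\X$ has no corners, no comparator can make both negative terms vanish. To quantify this, call $\X$ \emph{$q$-round}, for $q\ge2$, if there is $\kappa\in(0,1]$ such that
\[
\omega(e,e')\ge\kappa\|e-e'\|^q\qquad\text{for all unit vectors }e,e'.
\]
Throughout, $1/p+1/q=1$. The next lemma is proved in Appendix~\ref{app:round}.

\begin{lemma}\label{lem:round}
Smooth domains are $2$-round, with $\kappa=\min\{1,r/4\}$. For $1<p<2$, the unit $\ell_p$ ball is $q$-round.
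\end{lemma}

\section{LOWER BOUNDS FOR PRUNING RULES}

The bound $\Omega(\sqrt{TP})$ holds for every learner by the usual argument. Take gradients with independent random signs along a chord of length $\min\{1,D\}$, and let the comparator use the better endpoint on each of $\lfloor P\rfloor$ nearly equal blocks. If $M=\Omega(T)$, this bound already dominates $T\theta$. We may therefore assume below that $M$ is at most a small constant fraction of $T$.

A \emph{cycle} is a block of $2L$ rounds, made of two halves of length $L$. It is \emph{intact} if it lies within one phase. Unless stated otherwise, $L=\lfloor T/(4M)\rfloor\ge T/(8M)$, where we round $M$ up to an integer. Among $2M$ disjoint cycles, at least $M$ are intact in expectation. Unused rounds have zero loss.

\begin{theorem}\label{thm:lower}
Let $d\ge2$, and let $\X$ be smooth ($p=2$) or the unit $\ell_p$ ball with $1<p<2$. For every $\sigma$ and every rule of budget $M$, there are linear losses and a comparator with $P_T\le P$ such that $\E\R_T=\Omega(\sqrt{TP}+T\theta^p)$.
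\end{theorem}
\begin{proof}
Let $v,v'$ have norm at most $1$. Suppose that $h(v)$ and $h(v')$ are attained at points $u,u'$ with $\|u-u'\|\le P/(4M)$. Play $2M$ cycles, with $g_t=-v$ in each first half and $g_t=-v'$ in each second half. The comparator that alternates between $u$ and $u'$ has $P_T\le P$ and loss $-\sum_th(-g_t)$. By \eqref{eq:low} and subadditivity of $h$, the learner's loss exceeds this by at least $L\,\omega(v,v')$ times the number of intact cycles. Hence
\[
\E\R_T\ge T\,\omega(v,v')/8 .
\]

If $\X$ is smooth, let $u$ be a point of largest norm $R$ and let $v=u/R$. Choose a unit vector $v'$ at distance $\alpha=\min\{1,P/(8RM)\}$ from $v$. Its maximizer $u'$ satisfies $\|u'\|\le R$ and $\ip{u'}{v'}\ge\ip u{v'}=R(1-\alpha^2/2)$. Thus $\|u'-Rv'\|\le R\alpha$ and $\|u-u'\|\le2R\alpha\le P/(4M)$. Lemma~\ref{lem:round} gives $\omega(v,v')\ge\kappa\alpha^2$.

For the $\ell_p$ ball, let $\delta=\min\{1,P/(8M)\}$. In the first two coordinates, take
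\[
u,u'=\big((1-\delta^p)^{1/p},\ \pm\delta\big),\qquad v,v'=\tfrac12\big((1-\delta^p)^{1/q},\ \pm\delta^{p-1}\big).
\]
Then $h(v)=\ip uv=\frac12$, and likewise for $u',v'$. So $\omega(v,v')=1-(1-\delta^p)^{1/q}\ge\delta^p/q$.
\end{proof}

\begin{theorem}\label{thm:barrier}
On every domain, for every $\sigma$ and every rule of budget $M$, the worst-case expected regret over $P_T\le P$ is $\Omega(\sqrt{TP}+T\theta)$ in each of the following cases:
\begin{enumerate}
\item[(a)] the losses are arbitrary convex functions;
\item[(b)] the losses are linear and the rule is deterministic;
\item[(c)] the losses are linear and the pruning times are drawn independently of the losses.
\end{enumerate}
For convex losses with $1$-Lipschitz gradients, it is $\Omega(\sqrt{TP}+T\theta^2)$.
\end{theorem}
\begin{proof}
Let $u^+,u^-\in\X$ be at distance $D$, and put $e=(u^+-u^-)/D$. Then $\psi(x)\doteq\ip e{u^+-x}$ takes values in $[0,D]$ on $\X$. Let $\delta=\min\{1,D,P/(4M)\}$.

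\textbf{Case (a).} Play $2M$ cycles, with loss $\psi$ in each first half and $(\delta-\psi)_+$ in each second half. These losses are nonnegative on $\X$. The comparator that alternates between $u^+$ and $u^+-\delta e$ has zero loss and $P_T\le P$.

In an intact cycle, all iterates have the form $\Pi(y+ce/\sigma)$ for a common $y$. In its $j$-th round, for $j\le L$, we have $c=j-1$. In its $j$-th round from the end we have $c\ge j$, because $c$ falls by at most $1$ per round. Since $\Pi$ is a monotone map, $\psi$ is no larger at the later iterate than at the earlier one. The two rounds therefore cost at least $\min_{z\ge0}\{z+(\delta-z)_+\}=\delta$. So $\E\R_T\ge ML\delta\ge T\delta/8$.

For smooth losses, use $\delta\psi$ and $\frac12(\delta-\psi)_+^2$ instead. Now $c$ rises by $\delta$ per round and then falls by at most $\delta$ per round, so the same pairing applies. Each pair costs at least $\delta^2/2$.

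\textbf{Case (b).} Repeat the square wave that has $g_t=-e$ in its first half and $g_t=e$ in its second half. Start a fresh wave after every pruning. As the rule is deterministic, this sequence can be fixed in advance. Every phase has $w=ce$ with $c\ge0$, so by \eqref{eq:low} the learner's loss is at least that of $u^+$. Each phase contains at most one incomplete wave, so at least $M$ waves are complete. A comparator that leaves $u^+$ for $u^+-\delta e$ during the second halves of $M$ of them gains $ML\delta$.

\textbf{Case (c).} Here let $\delta=\min\{D,\frac12\}$, and use $N=2\lceil2DM/\delta\rceil$ cycles with $L=\lfloor T/(2N)\rfloor$. At least $N/2$ of them each contain at most $\delta/(2D)$ prunings in expectation. Put the square wave on $A=\min\{\lfloor P\rfloor,N/2\}$ such cycles and zero losses elsewhere.

The height $z_t=-\ip{g_{1:t}}e$ lies in $[0,L]$ and vanishes outside these cycles. By \eqref{eq:low}, the learner gains at most $D(z_a-z_b)_+\le Dz_a$ over $u^+$ in a phase $(a,b]$. Its expected total gain is therefore at most $AL\delta/2$. The comparator of case (b), applied to these $A$ waves, gains $AL\delta$ and has $P_T\le P$. So $\E\R_T\ge AL\delta/2=\Omega(T\theta)$.
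\end{proof}

\textbf{Remarks.} In cases (a)--(c), periodic pruning is order-optimal among all rules of the same budget. An improvement needs randomness, dependence on the data, and some regularity of the losses. We show next that these suffice on round domains.

\section{ANALYSIS OF \probe}

Our rule prunes when the path of accumulated gradients bends by more than a tolerance $\lambda$. This limits the cost of comparator movement to $\mathcal O(\lambda P)$, but it may happen too often. The rule therefore also prunes at a random time, which occasionally falls near a bend and earns negative regret. After enough bends, these earnings pay for doubling $\lambda$.

\paragraph{The rule.}
\probe{} runs in \emph{stages} $j=0,1,\dots$. Stage $j$ has a tolerance $\lambda=\lambda_j\doteq2^j\lambda_0$, a length cap $\ell=\ell_j$ and a quota $N_j$. A stage consists of \emph{epochs}. For an epoch that starts after round $a$, define
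\[
W_t\doteq-g_{a+1:t},\qquad \Delta(s,t)\doteq\dist\big(W_s,[0,W_t]\big)\qquad(a\le s\le t),
\]
where $[0,W_t]$ is a line segment. The epoch proceeds as follows.
\begin{enumerate}
\item Draw $\tau$ uniformly from $\{a+1,\dots,a+\ell\}$ and toss a fair coin.
\item Raise an \emph{alarm} at the first $t$ with $\max_{s\le t}\Delta(s,t)\ge\lambda$. The epoch ends, with a pruning, at the alarm or at round $\min\{a+\ell,T\}$, whichever comes first.
\item If the epoch continues past $\tau$, prune at $\tau$ (the \emph{probe}). Prune again at the first $\tau'>\tau$ in the epoch, if there is one, that satisfies the following condition (the \emph{follow-up}):
\[
\|W_\tau\|-\|W_{\tau'}\|\ge\lambda/16\quad\text{(heads)},\qquad\qquad \Delta(\tau,\tau')\ge\lambda/16\quad\text{(tails)}.
\]
\end{enumerate}
The stage ends at its $N_j$-th alarm. Each epoch has at most three phases, and $W_t$ is not reset between them. For linear losses, the epochs and stages do not depend on the random draws.

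\subsection{Regret Analysis}

\begin{theorem}\label{thm:upper}
Let $\X$ be $q$-round and the losses linear. For every $M$, there are $\sigma$ and a rule that always uses at most $M$ phases and satisfies $\E\R_T=\mathcal O(\sqrt{TP}+T\theta^p)$ for all comparators with $P_T\le P$. The constant depends only on $D$, $\kappa$ and $q$.
\end{theorem}

The proof rests on three lemmas. Let $\rho(I)$ be the comparator's path length within an interval $I$, and let $J$ be the index of the last stage. Since $\Delta(s,t)$ changes by at most $1$ when $t$ increases by one, an epoch of \probe{} has $\Delta\le\lambda+1$ throughout. The first lemma therefore applies whenever $\lambda_0\ge1$.

\begin{lemma}\label{lem:decomp}
Suppose that each epoch has $\Delta(s,t)\le3\lambda$ for all $s\le t$ in it. Then each phase $I$ has a convex combination $\bar u_I$ of $\{u_t:t\in I\}$ such that
\begin{equation}\label{eq:decomp}
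\sum_{t}\ip{g_t}{x_t-u_t}+\sum_{t<T}\|x_{t+1}-x_t\|\le\frac{3T}{2\sigma}+\sigma D(D+P)+28\lambda_JP-\sum_E\Gamma_E .
\end{equation}
Here $\Gamma_E\doteq\lambda\rho(E)+\sum_{I\subseteq E}\varphi_{\bar u_I}(\xi_I)\ge0$ is the \emph{credit} of an epoch $E$ with tolerance $\lambda$.
\end{lemma}
\begin{proof}
Fix an epoch $(a,b]$. Let $e$ be a unit vector with $W_b=\|W_b\|e$, and let $c_te$ be the point of $[0,W_b]$ nearest to $W_t$. Then $\|W_t-c_te\|\le3\lambda$, and for $s\le t$,
\[
c_s\le\|W_s\|\le\|W_t\|+3\lambda\le c_t+6\lambda .
\]
So $W_t=z_te+\eta_t$, where $z_t=\max_{s\le t}c_s$ is nondecreasing and $\|\eta_t\|\le9\lambda$.

For a phase $I$ of this epoch, let $\bar u_I$ be the average of the $u_t$, $t\in I$, with weights $z_t-z_{t-1}$. Use equal weights if these all vanish. Summation by parts gives
\[
\sum_{t\in I}\ip{g_t}{\bar u_I-u_t}=\sum_{t\in I}\ip{\eta_t-\eta_{t-1}}{u_t-\bar u_I}\le27\lambda\rho(I),
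\]
because the two boundary terms and the interior sum are each at most $9\lambda\rho(I)$.

Add \eqref{eq:up} with $u=\bar u_I$ and sum over all phases. By convexity, the sequence $(\bar u_I)_I$ has path length at most $P$. The quadratic terms therefore sum to at most $\sigma D^2/2+\sigma DP$. Finally, add the switching cost, which is at most $T/\sigma$, and add and subtract $\lambda\rho(E)$ for each epoch.
\end{proof}

The second lemma converts a bend into credit, even when the comparator moves.

\begin{lemma}\label{lem:bend}
Let $\X$ be $q$-round and let $\dist(\xi,[0,\xi+\xi'])\ge\delta>0$. Let $\alpha$ be the distance between $e=\xi/\|\xi\|$ and $e'=\xi'/\|\xi'\|$. For all $u,u'\in\X$,
\[
\varphi_u(\xi)+\varphi_{u'}(\xi')+\delta\|u-u'\|\ge\kappa\delta\alpha^{q-1}.
\]
Moreover, $\alpha\ge\delta/\|\xi\|$. If $\|\xi+\xi'\|<\|\xi\|$, then $\alpha\ge1$.
\end{lemma}
\begin{proof}
The norms $A=\|\xi\|$ and $B=\|\xi'\|$ are positive. The point $\frac A{A+B}(\xi+\xi')$ of the segment is at distance $\frac{AB}{A+B}\alpha$ from $\xi$. Hence $\delta/\alpha\le\min\{A,B\}$. Next,
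\[
\ip ue+\ip{u'}{e'}=\ip{\tfrac{u+u'}2}{e+e'}+\tfrac12\ip{u-u'}{e-e'}\le h(e+e')+\alpha\|u-u'\|.
\]
So $\varphi_u(e)+\varphi_{u'}(e')+\alpha\|u-u'\|\ge\kappa\alpha^q$. Multiply by $\delta/\alpha$, and use that $\varphi_u$ and $\varphi_{u'}$ are nonnegative and positively homogeneous. Lastly, $\|\xi+\xi'\|<\|\xi\|$ forces $\ip e{e'}<0$.
\end{proof}

The third lemma is the main step. It shows that a single uniform probe earns enough from every alarm, whatever the scale of the bend.

\begin{lemma}\label{lem:alarm}
Let $\X$ be $q$-round, the losses linear, and $\lambda\ge64\max\{1,\sigma D\}$. Every epoch $E$ that ends with an alarm satisfies
\[
\E\Gamma_E\ge c_0\,\lambda(\lambda/\ell)^{q-1},\qquad c_0\doteq\kappa/(4\cdot64^q).
\]
\end{lemma}
\begin{proof}
Let $E=(a,b]$. Suppose that the follow-up occurs, and let $\xi,\xi'$ belong to the phases $(a,\tau]$ and $(\tau,\tau']$. Then
\begin{equation}\label{eq:close}
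\xi=W_\tau-\sigma(x_{\tau+1}-x_{a+1}),\qquad \xi+\xi'=W_{\tau'}-\sigma(x_{\tau'+1}-x_{a+1}).
\end{equation}
Both corrections have norm at most $\sigma D\le\lambda/64$. Either follow-up condition implies $\Delta(\tau,\tau')\ge\lambda/16$. So Lemma~\ref{lem:bend} applies with $\delta=\lambda/32$, and on heads $\|\xi+\xi'\|<\|\xi\|$. The two points $\bar u_I$ are within $\rho(E)$ of each other. Hence
\begin{equation}\label{eq:credit}
\Gamma_E\ge\frac{\kappa\lambda}{32}\quad\text{(heads)},\qquad\qquad \Gamma_E\ge\frac{\kappa\lambda}{32}\Big(\frac{\lambda}{32\|\xi\|}\Big)^{q-1}\quad\text{(tails)}.
\end{equation}
Choose $s<b$ with $\Delta(s,b)\ge\lambda$ and put $r=\|W_s\|$. Then $\lambda\le r\le s-a\le\ell$.

\textbf{Case 1:} $\|W_b\|\le r-\lambda/2$. Every $\tau\in(s-\lambda/4,s]$ has $\|W_\tau\|-\|W_b\|\ge\lambda/4$, so on heads its follow-up occurs. The probability of drawing such a $\tau$ and heads is at least $\lambda/(8\ell)$. Thus $\E\Gamma_E\ge\kappa\lambda^2/(256\ell)$. This suffices because $\lambda\le\ell$ and $q\ge2$.

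\textbf{Case 2:} $\|W_b\|>r-\lambda/2$. Let $e_s,e_b$ be the directions of $W_s,W_b$. The point $re_b$ is within $\lambda/2$ of $[0,W_b]$, so $r\|e_s-e_b\|\ge\lambda/2$.

Take any $\tau\le s$ with $r/2\le\|W_\tau\|\le r$. For $t\in\{s,b\}$, the inequality $\Delta(\tau,t)<\lambda/16$ implies that $W_\tau$ is at distance less than $\lambda/8$ from $\|W_\tau\|e_t$. This cannot hold for both values of $t$, since $\|W_\tau\|\,\|e_s-e_b\|\ge\lambda/4$. So on tails the follow-up occurs, and $\|\xi\|\le2r$.

The norm $\|W_t\|$ goes from $0$ to $r$ in steps of size at most $1$. There are thus at least $\lfloor r/2\rfloor\ge r/4$ such $\tau$. By \eqref{eq:credit},
\[
\E\Gamma_E\ge\frac r{8\ell}\cdot\frac{\kappa\lambda}{32}\Big(\frac\lambda{64r}\Big)^{q-1}=\frac{c_0\lambda^q}{\ell\,r^{q-2}}\ge\frac{c_0\lambda^q}{\ell^{q-1}}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\sigma=\sqrt n$ and $m=M/C$, for a constant $C$ fixed below. If $m<P$, never prune. The regret is then $\mathcal O(T)$, which is enough because $\theta\ge1/C$. Otherwise, put $m_j=2^{-j/p}m$ and run \probe{} with
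\[
\lambda_0=\max\big\{64\sigma(D+1),\ n(P/m)^p\big\},\qquad \ell_j=\Big\lceil\frac T{m_j}\Big\rceil,\qquad N_j=\lceil\nu_j\rceil,\qquad \nu_j=\frac{56P}{c_0}\Big(\frac{\ell_j}{\lambda_j}\Big)^{q-1}.
\]

\emph{Regret.} If $J\ge1$, stage $J-1$ had $N_{J-1}$ alarms. By Lemma~\ref{lem:alarm}, its expected credit is at least $56\lambda_{J-1}P=28\lambda_JP$. For every $J$, \eqref{eq:decomp} therefore gives
\begin{equation}\label{eq:final}
\E\R_T\le\frac{3T}{2\sigma}+\sigma D(D+P)+28\lambda_0P .
\end{equation}
This is $\mathcal O(\sqrt{TP}+T(P/M)^p)$.

\emph{Budget.} We have $\lambda_j\ge n(P/m_j)^p$ and $\ell_j\le2T/m_j$, so $\ell_j/\lambda_j\le2(m_j/P)^{p-1}$. Since $(p-1)(q-1)=1$, it follows that $\nu_j\le28\cdot2^qm_j/c_0$. If stage $j$ has an alarm, then $\lambda_j\le\ell_j$, so $\nu_j\ge1$ and $N_j\le2\nu_j$. The stage also has at most $T/\ell_j\le m_j$ epochs of full length. Allowing for one last epoch cut short at $T$, the number of phases is at most
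\[
3+3\Big(1+\frac{56\cdot2^q}{c_0}\Big)\sum_{j\ge0}m_j\le Cm=M,
\]
where $C$ depends only on $\kappa$ and $q$.
\end{proof}

\textbf{Remarks.} Thms.~\ref{thm:lower} and~\ref{thm:upper} prove \eqref{eq:main}. Since $P/M=k/n$, the term $T\theta^p$ is $\mathcal O(\sqrt{TP})$ for slacks up to order $n^{1-1/(2p)}$. Its lower bound also holds for rules that know the losses in advance, so foresight would not raise this threshold.

\subsection{Iterate Stability}

On the Euclidean ball, a phase suppresses movement substantially only once it is much longer than $\sigma$. The tuning of \klazy{} has $k=\Theta(\sigma)$, whereas the phases of \probe{} can be polynomially longer.

\begin{proposition}\label{prop:move}
Let $\X$ be the Euclidean unit ball, with $d\ge2$.
\begin{enumerate}
\item[(a)] If $\ip{-g_t}e\ge\mu>0$ for some unit vector $e$ and all $t$, then a run with at most $M$ phases has switching cost at most $2M(1+\ln T)/\mu$.
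\item[(b)] For $g_t=-(1,(-1)^t,0,\dots,0)/\sqrt2$, the switching cost of \klazy{} is at least $\lfloor(T-1)/2\rfloor/(\sigma+k)$.
\end{enumerate}
\end{proposition}
\begin{proof}
Here $\Pi(y)=y/\max\{1,\|y\|\}$, and each step goes from some $\Pi(y)$ to $\Pi(y')$ with $y'=y-g_t/\sigma$.

(a) All iterates satisfy $\ip{x_t}e\ge0$. So $\|y'\|\ge\mu i/\sigma$ in the $i$-th step of a phase. That step has length at most $2\|y'-y\|/\max\{1,\|y'\|\}\le2/(\mu i)$.

(b) Now $\|y\|,\|y'\|\le1+k/\sigma$. Let $Q$ be the projection onto the orthogonal complement of a line through $0$ and $x_{t+1}$. Every point that projects to $x_{t+1}$ lies on this line. Hence $\|x_{t+1}-x_t\|\ge\|Qx_t\|\ge\|Qg_t\|/(\sigma+k)$, and likewise $\|x_{t+2}-x_{t+1}\|\ge\|Qg_{t+1}\|/(\sigma+k)$. As $g_t,g_{t+1}$ are orthonormal, $\|Qg_t\|+\|Qg_{t+1}\|\ge1$.
\end{proof}

\textbf{Remark.} The sequence in (b) is the oscillating part of Example~$(ii)$ of \citet{mi26a}, normalized, and it satisfies (a). On it, \klazy{} with $k,\sigma=\mathcal O(\sqrt n)$ moves $\Omega(\sqrt{TP})$. At its threshold slack, \probe{} moves $\mathcal O(T^{1/4}P^{3/4}\log T)$, with the same order of worst-case regret on linear losses.

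\section{EXTENSION TO SMOOTH LOSSES}

For nonlinear losses, a probe changes the later gradients, so the bend it was meant to exploit may disappear. Smoothness compensates for this. If $f_t$ is convex on $\mathbb R^d$ with a $\beta$-Lipschitz gradient, then \citep[Thm.~2.1.5]{nesterov04}
\begin{equation}\label{eq:smooth}
f_t(x_t)-f_t(u_t)\le\ip{g_t}{x_t-u_t}-\frac1{2\beta}\|g_t-\nabla f_t(u_t)\|^2 .
\end{equation}
If the runs with and without a probe see very different gradients, the last term is large for at least one of them.

\begin{theorem}\label{thm:smooth}
Let $\X$ be $q$-round, let $\varepsilon\in(0,1)$, and let the losses be convex on $\mathbb R^d$ with $\beta$-Lipschitz gradients. There is a rule of budget $\mathcal O(Pn^{1/(2p)+\varepsilon})$ that, with $\sigma=\sqrt n$, satisfies $\E\R_T=\mathcal O(\sqrt{TP})$ whenever $P_T\le P$. The constants depend only on $D,\kappa,q,\beta$ and $\varepsilon$.
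\end{theorem}

\textbf{Remarks.} The proof is in Appendix~\ref{app:smooth}. The rule uses one gradient per round. Linear losses are smooth, so Thm.~\ref{thm:lower} shows that the exponent is optimal up to $\varepsilon$ on the domains considered there. By Thm.~\ref{thm:barrier}, no domain at all admits a slack exponent above $3/4$ for smooth losses.

\section{RELATED WORK}

\paragraph{Laziness and pruning.}
Greedy gradient descent attains the optimal dynamic regret \citep{zinkevich03,zhang18}, also with switching costs \citep{zhang21}. Its fully lazy counterpart suffers linear regret \citep{jacobsen22}. The two differ by normal-cone terms \citep{mcmahan17}, which \citet{mi25} use to prune the history. The closest work is \citet{mi26a}, from which we take the question, the phased update \eqref{eq:update} and the square wave in Thm.~\ref{thm:barrier}. Their later paper \citep{mi26b} proves lower bounds for perturbed regularized leaders with a fixed restart period, under indicator switching costs. We know of no earlier lower bound for general pruning rules, and of no earlier rule that attains optimal regret with $o(\sqrt{TP})$ prunings.

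\paragraph{Restarts.}
Periodic restarts are classical in non-stationary optimization \citep{besbes15}. Randomly scheduled tests detect changes in stochastic bandits and reinforcement learning \citep{auer19,wei21}. Our alarm already sees every bend, and the probe serves only to profit from it. The idea of paying for restarts with negative regret appears in \citet{hoeven22}.

\paragraph{Geometry and smoothness.}
\citet{huang17} use the support function to obtain fast static rates on strongly convex sets. Roundness is the dual property: it excludes corners and allows flat faces. The principle that a bend of height $\lambda$ over length $\ell$ adds about $\lambda^2/\ell$ to a curve is familiar from \citet{jones90}. The negative term in \eqref{eq:smooth} has been used for gradient-variation bounds \citep{yan24}.

\section{CONCLUSION}

The slack $\sqrt{T/P}$ is optimal for nonsmooth losses and for rules that are deterministic or ignore the data. For linear losses on smooth domains of dimension at least two, randomized pruning raises it to $(T/P)^{3/4}$, and no rule does better. Our rules take $P$ as an input and store the gradient sums of the current epoch. The upper bounds do not cover domains with corners, and we do not know whether the factor $n^\varepsilon$ in Thm.~\ref{thm:smooth} is necessary.

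\appendix

\section{PROOF OF LEMMA~\ref{lem:round}}\label{app:round}

Let $\X$ be smooth. Some boundary point attains $h(e+e')$, and it lies in a ball of radius $r$ and center $c$ inside $\X$. Thus $h(e+e')\le\ip c{e+e'}+r\|e+e'\|$. Also $h(e)\ge\ip ce+r$, and likewise for $e'$. Hence
\[
\omega(e,e')\ge r\big(2-\|e+e'\|\big)=\frac{r\|e-e'\|^2}{2+\|e+e'\|}\ge\frac r4\|e-e'\|^2.
\]

For the $\ell_p$ ball, $h=\|\cdot\|_q$ with $q>2$, so $\|v\|/\sqrt d\le h(v)\le\|v\|$. Put $z=e/h(e)$, $z'=e'/h(e')$ and $\mu=\min\{h(e),h(e')\}$. Subadditivity gives $\omega(e,e')\ge\mu(2-h(z+z'))$. The inequality of \citet{clarkson36} states that $h(\frac{z+z'}2)^q+h(\frac{z-z'}2)^q\le1$. It implies $2-h(z+z')\ge\frac2q\,h(\frac{z-z'}2)^q$. Finally, $e,e'$ are the projections of $z,z'$ onto the Euclidean unit ball, so $\|z-z'\|\ge\|e-e'\|$. These bounds give $q$-roundness, with $\kappa$ depending on $q$ and $d$. \qed

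\section{PROOF OF THEOREM~\ref{thm:smooth}}\label{app:smooth}

\paragraph{The rule.}
Let $K=\lceil2/\varepsilon\rceil$ and $\lambda_0=16K\sigma(D+1)$. All stages use the cap $\ell=\lceil n^{1-1/(2p)}\rceil$ and a common quota $N$, fixed below. Write $H=\sum_{r=1}^\ell1/r$ and, for the current tolerance, $\delta=\lambda/(8K)$. A fair coin makes each epoch \emph{plain} or \emph{probing}.

A plain epoch has no probe and ends as in \probe. Only alarms in plain epochs count toward the quota.

A probing epoch ends in the same way, but with threshold $2\lambda$. Say that an index $s>a$ \emph{reaches level $i$} at the first $t\ge s$ with $\Delta(s,t)\ge i\lambda/K$. Draw $i$ uniformly from $\{0,\dots,K-1\}$, and independently draw $r\in\{1,\dots,\ell\}$ with probability $1/(rH)$. The probe takes place at the time $\tau$ when the $r$-th index reaches level $i$, with ties ordered by index. The follow-up takes place at the first $\tau'>\tau$ in the epoch with $\Delta(\tau,\tau')\ge2\delta$.

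All epochs have $\Delta\le2\lambda+1\le3\lambda$. By Lemma~\ref{lem:decomp} and \eqref{eq:smooth}, $\R_T$ is at most the right side of \eqref{eq:decomp} with $\Gamma_E$ replaced by
\[
\Gamma'_E\doteq\Gamma_E+\frac1{2\beta}\sum_{t\in E}\|g_t-\nabla f_t(u_t)\|^2 .
\]

\paragraph{Finding a bend.}
Condition on the history before an epoch. Its plain run is then deterministic, and we mark its quantities with hats. Suppose that it raises an alarm at time $\hat b$, so that $\lambda\le\ell$.

Let $A_i$ be the set of indices that reach level $i$ by time $\hat b$ in the plain run. These sets are nested, $|A_0|\le\ell$ and $|A_K|\ge1$. So $|A_{i+1}|\ge\ell^{-1/K}|A_i|$ for some $i<K$. Each member of $A_{i+1}$ has rank at most $|A_i|$ at level $i$, and the probing run agrees with the plain run until its probe. Hence, with probability at least
\[
\pi\doteq\ell^{-1/K}/(KH),
\]
the probing run draws this $i$ and its probe is triggered by some $s\in A_{i+1}$. Fix such a draw.

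We have $\hat\Delta(s,\tau)\le i\lambda/K+1$, so $s$ reaches level $i+1$ at some $t^*\in(\tau,\hat b]$ in the plain run. Every point of $[0,\hat W_\tau]$ is within $\hat\Delta(\tau,t^*)$ of $[0,\hat W_{t^*}]$. Thus $\hat\Delta(s,t^*)\le\hat\Delta(s,\tau)+\hat\Delta(\tau,t^*)$, and
\[
\hat\Delta(\tau,t^*)\ge\lambda/K-1\ge4\delta .
\]

\paragraph{Comparing the two runs.}
Let the probing epoch end at $b$, and put $t^\circ=\min\{b,t^*\}$. The rounds in $(a,t^\circ]$ belong to the epoch in both runs.

\textbf{Case 1:} $\sum_{a<t\le t^\circ}\|g_t-\hat g_t\|\le\delta$. Up to time $t^\circ$ we have $\|W_t-\hat W_t\|\le\delta$, and so $\Delta\le\lambda+1+2\delta<2\lambda$. The probing epoch therefore does not end before $t^*$. Since $\Delta(\tau,t^*)\ge3\delta$, the follow-up occurs. As $\sigma D\le\delta/2$, \eqref{eq:close} gives $\dist(\xi,[0,\xi+\xi'])\ge\delta$ and $\|\xi\|\le2\ell$. By Lemma~\ref{lem:bend}, $\Gamma'_E\ge\kappa\delta(\delta/(2\ell))^{q-1}$.

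\textbf{Case 2:} the sum exceeds $\delta$. Then $\sum_{a<t\le t^\circ}\|g_t-\hat g_t\|^2\ge\delta^2/\ell$. The vector $\nabla f_t(u_t)$ is the same in both runs, and
\[
\|g_t-\hat g_t\|^2\le2\|g_t-\nabla f_t(u_t)\|^2+2\|\hat g_t-\nabla f_t(u_t)\|^2 .
\]
Hence $\Gamma'_E+\hat\Gamma'_E\ge\delta^2/(4\beta\ell)$.

In both cases,
\[
\Gamma'_E+\hat\Gamma'_E\ge\gamma(\lambda)\doteq\min\Big\{\kappa,\frac1{2\beta}\Big\}\,\delta\Big(\frac\delta{2\ell}\Big)^{q-1}.
\]
Credits are nonnegative, so the epoch's conditional expected credit is at least $\pi\gamma(\lambda)/2$. This is $\pi\gamma(\lambda)$ times the conditional probability of a counted alarm. If the plain run raises no alarm, that probability is zero and the same bound is trivial.

\paragraph{Regret.}
Set $N=\lceil56P\lambda_0/(\pi\gamma(\lambda_0))\rceil$. Since $\gamma(\lambda)/\lambda$ is increasing, $\pi\gamma(\lambda_j)\ge56\lambda_jP/N$ for all $j$. Summing conditional expectations over the at most $T$ epochs gives
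\[
\E\sum_E\Gamma'_E\ \ge\ \E\sum_{j}\frac{56\lambda_jP}N\,\#\{\text{counted alarms in stage }j\}\ \ge\ \E\big[28\lambda_JP\,\mathbf 1\{J\ge1\}\big].
\]
So \eqref{eq:final} holds, and $\E\R_T=\mathcal O(\sqrt{TP})$.

\paragraph{Budget.}
Alarms require $\lambda_j\le\ell$. There are thus at most $T/\ell+1+N(1+\log_2\ell)$ plain epochs. Each epoch is plain with conditional probability $1/2$ and has at most three phases, so the expected number of phases is at most six times this bound. Finally, $T/\ell\le Pn^{1/(2p)}$ and
\[
N=\mathcal O\big(P\,\ell^{1/K}H\,(\ell/\sqrt n)^{q-1}\big)=\mathcal O\big(Pn^{1/(2p)+\varepsilon/2}\log(2n)\big).
\]
The budget is therefore $\mathcal O(Pn^{1/(2p)+\varepsilon})$. \qed

\end{document}
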